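# CUB: Second-Order Sketching for Ultra-High Dimensional Feature Selection in the Optimal $p^{2/3}$ Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much memory is needed to select features in a few passes over a data stream, when the $p$ features are normalized but may be strongly correlated. The answer is $p^{2/3}$, up to logarithmic factors. Our algorithm, CUB, corrects the gradient with a Newton step on about $p^{1/3}$ random features before storing it in Count Sketch. With no assumption on correlations or on the order of the data, it matches the loss of the best $\ell_1$-bounded linear model to any constant accuracy, using a constant number of passes and $\tilde O(p^{2/3})$ bits. When a sparse model is identifiable, it recovers the support. We prove that every $T$-pass algorithm needs $\Omega(p^{2/3}/(T^6\log^2p))$ bits, even to find a single dominant feature of a strongly convex least-squares problem. We also prove that methods which see only sketches of $T$ gradients need sketch size $p/\mathrm{poly}(T,\log p)$. Second-order information therefore saves a factor of about $p^{1/3}$ in memory, and no algorithm saves more.

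## 1 Introduction

Let $(x_i,y_i)_{i=1}^n$ be labeled data points with $x_i\in\mathbb R^p$, and suppose a few of the $p$ features explain the labels. We want to find those features by scanning the data a small number of times, on a machine that cannot hold one number per feature.

The standard tool is Count Sketch [4]. MISSION [2] and the Weight-Median Sketch [3] add gradients to a sketch and read off its largest coordinates. Aghazadeh, Gupta, DeWeese, Koyluoglu and Ramchandran [1] proposed sketching quasi-Newton directions instead. In experiments their algorithm, BEAR, reached a given accuracy with much less memory, which they attributed to less collision noise in the sketch. Their analysis concerns convergence as the number of iterations grows, and it does not compare the memory of the two approaches. This leaves two questions. Does curvature provably save memory? How little memory can any method use?

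Existing guarantees in sublinear memory restrict the data. The algorithm of Steinhardt and Duchi [5] is analyzed for independent samples with identity covariance. The sketch size in [3] grows polynomially with the $\ell_1$ norm of the data points. The analysis of FetchSGD [6] assumes that gradients have heavy hitters. Row sketches for sparse regression [7] need no such restriction, but they keep all $p$ columns. In the other direction, [5] bounds the number of samples from below, and Dagan, Kur and Shamir [8] prove quadratic memory lower bounds for regression without sparsity. To our knowledge, no earlier algorithm handles all normalized designs in $O(1)$ passes and $p^{1-\Omega(1)}$ memory.

We answer both questions.

**Algorithm.** CUB (Curvature from Uniform Blocks) runs in polynomial time and applies to smooth convex losses, including the squared and logistic losses. It comes within $\varepsilon$ of every model with $\|\beta\|_1\le B$ in $O(B^2/\varepsilon)$ passes, using $\tilde O(p^{2/3}+p^{1/3}B^2/\varepsilon)$ bits (Theorem 2). Under a lower curvature condition it finds the $k$ relevant features (Corollary 2.1). Neither guarantee depends on the largest eigenvalue of the Hessian, which can be as large as $p$.

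**Optimality.** The exponent $2/3$ cannot be improved by any streaming algorithm that makes $p^{o(1)}$ passes, whatever its running time (Theorem 3).

**Separation.** A method that sees only linear sketches of $p^{o(1)}$ gradients needs sketches of size $p^{1-o(1)}$ (Theorem 4). This establishes, in the worst case, the memory advantage of second-order sketching proposed in [1].

## 2 Review: Count Sketch

A Count Sketch of $z\in\mathbb R^p$ has $O(\log p)$ independent rows of $w$ counters each. In each row, pairwise independent hash functions assign every coordinate a counter and a sign, and the signed coordinate is added to that counter. The estimate $\hat z_j$ is the median of the sign-corrected counters of $j$. The sketch is linear, so a sum over data points can be sketched in one pass. We use the following form of the guarantee in [4].

**Lemma 1.** *For $\theta>0$, let $\Phi_\theta(z)=\sum_j\min(z_j^2/\theta^2,1)$. If $w\ge4\Phi_\theta(z)$, then $\|\hat z-z\|_\infty\le\theta$ with probability at least $3/4$.*

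To see this, fix a coordinate and a row. Apply a union bound to collisions with coordinates larger than $\theta$ in magnitude, and Chebyshev's inequality to the others. The error exceeds $\theta$ with probability at most $\Phi_\theta(z)/w\le1/4$. Taking medians and a union bound over coordinates gives the lemma.

## 3 Streaming Sketches for Feature Selection

The empirical loss is
$$f(\beta)=\frac1n\sum_{i=1}^n\ell(\langle x_i,\beta\rangle,y_i).$$
We make two assumptions.

1. The features are normalized: $\frac1n\sum_i x_{ij}^2\le1$ for every $j$.
2. The loss $\ell(\cdot,y)$ is nonnegative and convex, its derivative is 1-Lipschitz, and $f(0)\le1$.

Write $H=\frac1n\sum_i x_ix_i^\top$ and $\|v\|_H^2=v^\top Hv$. The matrix $H$ is the Hessian for the squared loss $\frac12(z-y)^2$. In general,
$$f(\beta+v)\le f(\beta)+\langle\nabla f(\beta),v\rangle+\tfrac12\|v\|_H^2.\tag{1}$$

A *$T$-pass algorithm with memory $M$* reads the data $T$ times in a fixed, arbitrary order. It has read-only access to the current data point and keeps $M$ bits between data points. Its output is determined by its final state and its random bits. Our lower bounds allow unlimited computation on each data point and a free random string. The notation $\tilde O$ hides factors polylogarithmic in the problem parameters.

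A *gradient-sketching method of size $m$* works in $T$ rounds. In each round it chooses a point $\beta$ and a matrix $S\in\mathbb R^{m\times p}$, and it receives $S\nabla f(\beta)$. The choices may depend arbitrarily on earlier answers and on random bits. We model finite precision by fixing any constant $c_0\ge1$: the rows of $S$ have norm at most 1, $\|\beta\|_2\le p^{c_0}$, and the method must tolerate an error of $p^{-c_0}$ in each number received. The model allows momentum, error accumulation, and quasi-Newton updates built from sketched gradients.

The lower bounds concern a particularly simple selection problem. A least-squares instance satisfying Assumptions 1 and 2 has *dominant feature $j$* if
$$H\succeq I/4\qquad\text{and}\qquad f(e_j/2)\le\min f+10^{-4}.\tag{2}$$
Its minimizer is then within distance $0.03$ of $e_j/2$. A Count Sketch of the minimizer with constant width would reveal $j$, so the difficulty lies in computing such a sketch.

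## 4 Challenges of Sketching Correlated Features

We first explain informally where the exponent comes from. Suppose the features share $r$ latent factors. The gradient can then have one coordinate of size 1 and $p-1$ coordinates of size about $r^{-1/2}$. Count Sketch needs about $p/r$ counters to find the large one. Alternatively, one can remove the factors by solving an $r\times r$ linear system, which takes $r^2$ numbers. The cheaper option costs $\min(p/r,r^2)$, and this is largest at $r=p^{1/3}$.

An algorithm cannot assume a factor model, and it cannot store even one eigenvector of $H$. We show that a uniformly random block of features is always enough. Either the Newton step on the block is already a good direction, or it removes most of the collision noise while barely changing any single coordinate of the gradient. The argument adapts the pinning lemma of Montanari [9] and Raghavendra and Tan [10]. Newton steps on random blocks [11] and factor adjustment before selection [12] have both been used in settings with at least linear memory.

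A lower bound must exclude every way of combining the two options. We construct data in which a hidden combination of the rows cancels all features but one. We show that with much less than $r^2$ memory, these data cannot be distinguished from data with no such combination. When there is no such combination, finding the feature takes about $p/r$ memory.

## 5 The CUB Algorithm

Let $K=H+I$ and $b=\lceil p^{1/3}\rceil$. Note that $K_{jj}\le2$. The iterate is stored as a list of its nonzero entries.

**Algorithm 1: CUB**

**Input:** center $\beta_0$, radius $B$, number of iterations $\tau$, failure probability $\delta$.

For $t=0,\dots,\tau-1$, write $g=\nabla f(\beta_t)$ and run steps 1–4 in $\lceil\log_2(\tau/\delta)\rceil$ parallel copies with fresh randomness.

1. Draw $s$ uniformly from $\{0,\dots,b-1\}$. Let $R$ be the set formed by $s$ independent uniform features.
2. *First pass.* Compute $K_{RR}$ and $g_R$. Set $v_R=K_{RR}^{-1}g_R$, and $v=0$ outside $R$.
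3. *Second pass.* Build a Count Sketch of width $\lceil32p/b\rceil$ of
$$z=g-Kv=\frac1n\sum_i\big(\ell'(\langle x_i,\beta_t\rangle,y_i)-\langle x_i,v\rangle\big)x_i-v.$$
4. Find $j$ maximizing $|\hat z_j|$. Propose the directions $\pm e_j/\sqrt2$ and, if $v\ne0$, the direction $v/\|v\|_K$.
5. *Third pass.* Among the directions proposed by all copies, choose $d_t$ maximizing $\langle g,d_t\rangle$.
6. Set $\beta_{t+1}=(1-\eta_t)\beta_t+\eta_t(\beta_0-8Bd_t)$, where $\eta_t=2/(t+2)$.

**Return:** $\beta_\tau$.

| $K_{RR}$ | $g_R$ and $v$ | Count Sketch | $\beta_t-\beta_0$ |
|---|---|---|---|
| $b^2$ | $2b$ | $O((p/b)\log p)$ | $bt$ |

*Table 1: Numbers stored by CUB. The first three entries are per copy.*

**Convergence Analysis.** Step 6 is a Frank–Wolfe step with a weak direction oracle, in the manner of [13, 14]. The main point is that three passes supply such an oracle for every design.

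**Theorem 2.** *Let Assumptions 1 and 2 hold, let $B\ge1$, and let $\varepsilon,\delta\in(0,1)$. With $\beta_0=0$ and $\tau=O(B^2/\varepsilon)$, CUB makes $3\tau$ passes, runs in polynomial time, and uses*
$$\tilde O\big(p^{2/3}+p^{1/3}B^2/\varepsilon\big)$$
*bits. Its output has at most $b\tau$ nonzero entries, and with probability at least $1-\delta$,*
$$f(\beta_\tau)\le\min_{\|\beta\|_1\le B}f(\beta)+\varepsilon.$$

The output may leave the $\ell_1$ ball, and this freedom is necessary. Take two data points that are indicator vectors of sets, both with label 1. The minimum squared loss over the unit $\ell_1$ ball is 0 if the sets intersect, and at least $1/8$ otherwise. By the set disjointness bound [15], finding a near-optimal point inside the ball takes $\Omega(p/T)$ memory.

If a sparse model is identifiable, truncating the output selects its features.

**Corollary 2.1.** *Let $\beta^\circ$ have $k$ nonzero entries and norm at most $\rho_0$. Let $\mu\in(0,1]$ and $\varepsilon\ge0$, and suppose*
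$$f(\beta)-f(\beta^\circ)\ge\mu\|\beta-\beta^\circ\|_2^2-\varepsilon\tag{3}$$
*for all $\beta$ with at most $Cp^{1/3}k/\mu$ nonzero entries, where $C$ is a sufficiently large absolute constant. Let $0<\rho\le\rho_0/2$ satisfy $\rho^2\ge32\varepsilon/\mu$. Then CUB with restarts finds, with probability at least $1-\delta$, a $k$-sparse $\hat\beta$ with $\|\hat\beta-\beta^\circ\|_2\le\rho$. It uses $O((k/\mu)\log(\rho_0/\rho))$ passes and $\tilde O(p^{2/3}+p^{1/3}k/\mu)$ bits. If every nonzero entry of $\beta^\circ$ exceeds $\rho$ in magnitude, the two supports are equal.*

Condition (3) holds for all $\beta$ if $f$ is $4\mu$-strongly convex and $f(\beta^\circ)\le\min f+\varepsilon/2$. This follows by evaluating $f$ at $(\beta+\beta^\circ)/2$. In particular, (2) implies (3) with $\beta^\circ=e_j/2$, $\mu=1/16$ and $\varepsilon=2\cdot10^{-4}$. Taking $\rho_0=1$ and $\rho=1/3$, CUB finds a dominant feature in $O(1)$ passes and $\tilde O(p^{2/3})$ bits.

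## 6 Memory Lower Bounds

In both theorems $p$ is sufficiently large and $T\ge1$ is arbitrary.

**Theorem 3.** *Suppose a $T$-pass algorithm finds the dominant feature with probability at least $2/3$ on every instance that has one. Then its memory satisfies*
$$M\ge\frac{c\,p^{2/3}}{T^6\log^2p},$$
*where $c>0$ is an absolute constant.*

The bound also applies to the task of Theorem 2 with $B=1$ and $\varepsilon=10^{-4}$, however the output is represented. Indeed, by (3), the largest coordinate of any valid output is the dominant feature.

**Theorem 4.** *Suppose a $T$-round gradient-sketching method finds the dominant feature with probability at least $2/3$ on every instance that has one. Then its size satisfies*
$$m\ge\frac{c\,p}{T^{14}\log^5p},$$
*where $c>0$ depends only on $c_0$.*

For any sufficiently large constant number of passes, the optimal memory for this problem is therefore $\tilde\Theta(p^{2/3})$. In a constant number of rounds, gradient sketches compress by at most a polylogarithmic factor.

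## 7 Discussion and Conclusion

Curvature reduces the worst-case memory of few-pass feature selection from about $p$ to about $p^{2/3}$. It does so by removing collision noise before sketching, which is the mechanism suggested in [1]. Theorem 3 also shows that polylogarithmic memory is impossible for general correlated features, even when the loss is strongly convex and a single feature dominates.

Some limits should be noted. We have not optimized the powers of $T$, and we do not claim optimal dependence on $k$ or $\varepsilon$. The hard instances have dense rows in an adversarial order, so sparse or shuffled data may be easier. Theorem 4 concerns sketches of full gradients. Methods that update after each minibatch, such as MISSION and BEAR as implemented, are subject to Theorem 3, but we do not prove the stronger bound for them.

## Proofs

### Theorem 2 and Corollary 2.1

**Lemma 5.** *Every direction $d$ proposed in step 4 has $\|d\|_K\le1$ and at most $b$ nonzero entries. With probability at least $1/2$, a given copy proposes a direction with $\langle g,d\rangle\ge\|g\|_\infty/8$.*

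*Proof.* The first claim is immediate. For the second, assume $g\neq0$ and put $\theta=\|g\|_\infty/5$.

Draw independent uniform features $j_1,\dots,j_b$. Let $v_s$ maximize $2\langle g,v\rangle-\|v\|_K^2$ over vectors supported on $\{j_1,\dots,j_s\}$. Let $\Delta_s$ be the maximum, and let $z_s=g-Kv_s$. For the random index $s$, the vectors $v_s$ and $z_s$ are those computed by the algorithm. Also $\Delta_s=\langle g,v_s\rangle=\|v_s\|_K^2$.

Adding the best multiple of $e_{j_{s+1}}$ to $v_s$, and using $K_{jj}\le2$, gives
$$2(\Delta_{s+1}-\Delta_s)\ge(z_s)_{j_{s+1}}^2.\tag{4}$$
Let $A_s$ be the event $2\Delta_s\le\theta^2$. Since $\Delta_s$ is nondecreasing, these events hold for an initial range of $s$. Therefore
$$\sum_{s=0}^{b-1}\mathbf 1_{A_s}\min\big((z_s)_{j_{s+1}}^2/\theta^2,1\big)\le2.$$
Indeed, the last term in that range is at most 1, and by (4) the earlier terms sum to at most 1.

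The feature $j_{s+1}$ is uniform and independent of $(A_s,z_s)$. Taking expectations gives $\mathbb E[\mathbf 1_{A_s}\Phi_\theta(z_s)]\le2p/b$ for the random index $s$. By Markov's inequality, the probability that $A_s$ holds and $\Phi_\theta(z_s)>8p/b$ is at most $1/4$. By Lemma 1, one of the following cases then occurs with probability at least $1/2$.

*Case 1: $A_s$ fails.* Then $\langle g,v_s\rangle/\|v_s\|_K=\sqrt{\Delta_s}>\theta/\sqrt2$.

*Case 2: $A_s$ holds and $\|\hat z-z_s\|_\infty\le\theta$.* By Cauchy–Schwarz, $|(Kv_s)_j|\le\sqrt{K_{jj}\Delta_s}\le\theta$ for every $j$. Hence $\|\hat z-g\|_\infty\le2\theta$. The selected coordinate has $|g_j|\ge5\theta-4\theta=\theta$, so one of $\pm e_j/\sqrt2$ has inner product at least $\theta/\sqrt2$ with $g$.

In both cases the claim follows from $5\sqrt2<8$. ∎

*Proof of Theorem 2.* We allow any center $\beta_0$. By Lemma 5, with probability at least $1-\delta$, every iteration has $\langle g,d_t\rangle\ge\|g\|_\infty/8$.

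Fix $\beta^\circ$ with $\|\beta^\circ-\beta_0\|_1\le B$, and put $u_t=\beta_0-8Bd_t$. Then $\langle g,u_t\rangle\le\langle g,\beta^\circ\rangle$, so convexity gives
$$\langle g,u_t-\beta_t\rangle\le f(\beta^\circ)-f(\beta_t).$$
Both $u_t$ and $\beta_t$ are within $8B$ of $\beta_0$ in the $K$-norm, so $\|u_t-\beta_t\|_H\le16B$. By (1), the gap $E_t=f(\beta_t)-f(\beta^\circ)$ satisfies
$$E_{t+1}\le(1-\eta_t)E_t+128B^2\eta_t^2.$$
Since $\eta_0=1$, induction gives
$$E_t\le\frac{512B^2}{t+2}\qquad(t\ge1).\tag{5}$$

Table 1 counts the stored numbers, so it remains to bound their length. Assumption 2 implies $(\ell')^2\le2\ell$. The root mean square of the values $\ell'(\langle x_i,\beta\rangle,y_i)$ is therefore at most $\sqrt2+\|\beta\|_H$, and all stored quantities are polynomially bounded. The matrices $K_{RR}$ have eigenvalues in $[1,b+1]$, and a median moves no more than its arguments do.

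Now round every summand and iterate to $O(\log(npB/\varepsilon))$ bits, and normalize $v$ by an upper estimate of $\|v\|_K$. This adds an arbitrarily small inverse-polynomial error to Lemma 5 and to the recursion. Doubling $\tau$ leaves room for that error. ∎

*Proof of Corollary 2.1.* Suppose $\beta_0$ is $k$-sparse and $\|\beta_0-\beta^\circ\|_2\le a$, where $a\ge\rho$. Run CUB with $B=\sqrt{2k}\,a$. By (5), after $O(k/\mu)$ iterations it reaches a point $\beta$ with $O(p^{1/3}k/\mu)$ nonzero entries and $f(\beta)-f(\beta^\circ)\le\mu a^2/32$. By (3),
$$\|\beta-\beta^\circ\|_2^2\le a^2/32+\varepsilon/\mu\le a^2/16.$$
Keeping the $k$ entries of largest magnitude at most doubles the distance to $\beta^\circ$. We obtain a $k$-sparse point within $a/2$ of $\beta^\circ$. Start from $\beta_0=0$ and $a=\rho_0$, and repeat until $a\le\rho$, dividing $\delta$ among the stages. If all nonzero entries of $\beta^\circ$ exceed $\rho$ in magnitude, the final point must be nonzero on all $k$ of them. ∎

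### Theorems 3 and 4

We use blackboard protocols. Players speak in a fixed order and send messages of fixed length. Each message is a measurable function of the speaker's input, the earlier messages and public coins. The output is a function of the transcript and the coins. Once the coins are fixed, the inputs consistent with a transcript form a product set.

For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. We prove one lemma for each of the costs $p/r$ and $r^2$, and then construct data on which one of the two must be paid.

#### Finding a hidden column

Suppose the coordinates of a vector are divided among the players. A *patchwork* of several vectors is a vector in which each player's part is copied from one of them. The choice of source may depend on all these vectors.

The next proof uses the information complexity method and Pythagorean inequality of [15]. They are combined with a Poincaré inequality, as in [16].

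**Lemma 6.** *Let $\Sigma\succ0$ have condition number $\kappa$. Draw a matrix with $p$ independent $\mathcal N(0,\Sigma)$ columns, and divide its rows among any number of players. Replace a uniformly random column $J$ by a patchwork of $L$ fresh independent $\mathcal N(0,\Sigma)$ vectors. A protocol with $C$ bits in total outputs $J$ with probability at most*
$$1/p+O_L\big(\sqrt{\kappa C/p}\big).$$

*Proof.* Fix the coins, and first consider the matrix without the replacement. Call its columns $h^1,\dots,h^p$ and the transcript $\Pi$. Let $\sigma^2=\lambda_{\min}(\Sigma)$. Write $h^j=D_j+\sigma Z_j$, where all $D_j\sim\mathcal N(0,\Sigma-\sigma^2I)$ and $Z_j\sim\mathcal N(0,I)$ are independent. Given $D=(D_j)_j$, all entries of the matrix are independent. With information measured in nats,
$$\sum_jI(h^j;\Pi\mid D)\le C.\tag{6}$$

Let $P_j(\pi\mid x,D_{-j})$ be the probability of transcript $\pi$ when column $j$ is set to $x$ and the other columns are drawn given $D_{-j}$. It is a product of nonnegative factors, one per player, each depending on $x$ only through that player's part. Regard
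$$\Psi_j(x)=\sqrt{P_j(\cdot\mid x,\cdot)}$$
as a unit vector in $L^2$, summing over $\pi$ and averaging over $D_{-j}$. The distance $\|\Psi_j(x)-\Psi_j(x')\|$ is at least the total variation distance between the corresponding transcript laws.

Relative entropy satisfies $\mathrm{KL}(P\|Q)\ge\|\sqrt P-\sqrt Q\|_2^2$, and conditional means minimize squared error. Hence
$$I(h^j;\Pi\mid D)\ge\mathbb E\big\|\Psi_j(h^j)-\mathbb E[\Psi_j(h^j)\mid D_j]\big\|^2.$$
In an eigenbasis of $\Sigma$, the coordinates of $(h^j,D_j)$ are independent Gaussian pairs with squared correlation at most $1-1/\kappa$. By the Hermite expansion, taking the conditional mean given $D_j$ retains at most a fraction $1-1/\kappa$ of the variance of any function of $h^j$. Thus
$$v_j:=\mathbb E\|\Psi_j(h^j)-\mathbb E\Psi_j(h^j)\|^2\le\kappa\,I(h^j;\Pi\mid D).\tag{7}$$

Next let $x''$ be a patchwork of $x$ and $x'$, and let $x'''$ be the complementary patchwork. At each $(\pi,D_{-j})$, the values of $\Psi_j$ on $x,x',x'',x'''$ have the form $ab,\ a'b',\ a'b,\ ab'$ with nonnegative factors. Integrating $aa'(b^2+b'^2)\ge2aa'bb'$ gives
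$$\langle\Psi_j(x),\Psi_j(x'')\rangle+1\ge2\langle\Psi_j(x),\Psi_j(x')\rangle.$$
Equivalently,
$$\|\Psi_j(x'')-\Psi_j(x)\|\le\sqrt2\,\|\Psi_j(x')-\Psi_j(x)\|.\tag{8}$$

A patchwork $x^*$ of $x^1,\dots,x^L$ is obtained from $x^1$ by inserting parts of $x^2,\dots,x^L$ in turn. Let $d_l$ be the distance under $\Psi_j$ between $x^1$ and the vector obtained after inserting parts of $x^l$. Then $d_1=0$, and (8) gives
$$d_{l+1}\le(1+\sqrt2)d_l+\sqrt2\,\|\Psi_j(x^{l+1})-\Psi_j(x^1)\|.$$
So $\mathbb E\|\Psi_j(x^*)-\Psi_j(x^1)\|=O_L(\sqrt{v_j})$.

Replacing column $j$ therefore raises the probability of output $j$ by $O_L(\sqrt{v_j})$. Without replacement, these probabilities sum to at most 1. Average over $j$ and apply (6), (7) and Cauchy–Schwarz. ∎

#### Following a chain of rotations

Let $\Lambda=\lceil2\log_2p\rceil+4$ and $N=\Lambda(4T+1)$. Divide players $1,\dots,N$ into $\Lambda$ consecutive segments, and label the players within each segment by $-2T,\dots,2T$. In one *round*, the players with even labels speak in a fixed order, and then those with odd labels do.

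Player $t$ holds an orthogonal matrix $V_t\in O(r)$. Let $e$ be the first coordinate vector of $\mathbb R^r$, and put
$$\chi=e^\top V_1\cdots V_Ne.$$

**Lemma 7.** *Let $3\le r\le p$. Suppose a $T$-round protocol with $M$-bit messages accepts with probability at least $0.6$ whenever $\chi\ge1-1/p$, and with probability at most $0.3$ whenever $\chi\le0$. Then $M\ge c_1r^2/T^{10}$, where $c_1>0$ is an absolute constant.*

This is a linear-algebraic form of pointer chasing [17], with the alternating split of a chain used in [18]. In the proof, Step 3 follows the product argument for fair decision trees [19]; see also [20]. Step 4 uses Kilian's randomization [21].

*Proof.* Put $d=r-2$, and suppose $1\le M<c_1r^2/T^{10}$ with $c_1$ small. In Steps 1–3 the players hold independent Haar matrices $U_t\in O(d)$ and run an arbitrary deterministic protocol with the given schedule and message length.

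Given any partial transcript, the inputs are independent, and each is Haar measure restricted to a set. Write $\bar U_t$ for the conditional mean of $U_t$. It has norm at most 1. The conditional law of $U_t$ changes only when player $t$ speaks.

**Step 1: few bits give a small mean.** We claim that a player who has sent at most $C$ bits satisfies
$$\mathbb E\|\bar U\|_F^2\le6C/d.\tag{9}$$

Write a standard Gaussian $d\times d$ matrix in polar form $G=US$. Then $U$ is Haar and independent of $S$, and $\mathbb ES=s_0I$ for a scalar $s_0$. We have $\mathbb E\operatorname{tr}S^2=d^2$ and $\mathbb E\operatorname{tr}S^4=d^2(2d+1)\le3d^3$. Hölder's inequality gives $s_0\ge\sqrt{d/3}$. Since $\mathbb E[G\mid U]=s_0U$, Jensen's inequality gives, for every matrix $A$,
$$\mathbb Ee^{\langle A,U\rangle}\le\mathbb Ee^{\langle A,G\rangle/s_0}\le e^{3\|A\|_F^2/(2d)}.$$

If $\bar U$ is the mean over a set of Haar measure $\zeta$, it follows that $\langle A,\bar U\rangle\le\ln(1/\zeta)+3\|A\|_F^2/(2d)$. Taking $A=d\bar U/3$ gives $\|\bar U\|_F^2\le6\ln(1/\zeta)/d$. In a protocol, $\zeta$ is the product of the conditional probabilities of the player's messages, so $\mathbb E\ln(1/\zeta)\le C$. This proves (9).

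**Step 2: one segment.** We claim that any protocol on a single segment ends with
$$\mathbb E\|\bar U_{-2T}\cdots\bar U_{2T}\|\le1/2.\tag{10}$$
The product of the means is the conditional mean of the product. Adding messages therefore cannot decrease the left side, and we add some to make the conditional laws more regular.

Let $s=\lceil\sqrt M\rceil\le d$. For the current conditional law of a player's matrix, define
$$\varrho=\max_{P,P'}\mathbb E\big[\|P'(U-\bar U)P\|\ \big|\ \text{transcript}\big],$$
where $P,P'$ range over orthogonal projections of rank $s$.

A *refinement* is the following extra message. Fix maximizing projections, and fix $1/4$-nets of the unit spheres of their ranges, each with at most $9^s$ points. The player announces a pair $(a,b)$ of net points maximizing $a^\top(U-\bar U)b$. This takes $7s$ bits, and the maximum is at least $\frac12\|P'(U-\bar U)P\|$. If $\bar U'$ is the new mean, then, conditionally on the earlier transcript,
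$$\mathbb E\,a^\top(\bar U'-\bar U)b=\mathbb E\,a^\top(U-\bar U)b\ge\varrho/2.$$
Consequently
$$\mathbb E\|\bar U'-\bar U\|_F^2\ge\varrho^2/4.\tag{11}$$

After each original message, let the speaker make a number of refinements drawn publicly and uniformly from $\{0,\dots,s-1\}$. The message and its refinements form one *turn*.

Even if the current turn ran for $s$ refinements, the player would have sent at most $T(M+7s^2)\le8Ts^2$ bits. The means form a martingale, so their increments are orthogonal. Summing (11) over these $s$ refinements and applying (9) shows that, at the end of the actual turn,
$$\mathbb E\varrho^2\le\frac4s\cdot\frac{48Ts^2}{d}=\gamma^2,\qquad\text{where }\gamma=\sqrt{192Ts/d}.$$
The value of $\varrho$ is unchanged until the player's next turn. The same bound holds before the first turn, by (9) and (11) applied to a single refinement.

By (9), we also have $\mathbb E\|\bar U\|_F^2\le48Ts^2/d$ at every turn. The $(s+1)$st singular value therefore satisfies $\mathbb E\sigma_{s+1}(\bar U)\le\gamma/2$.

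Now consider the product of the means over an interval of labels, and a turn of a player $i$ in its interior. The norm of the product increases by at most $\|\bar U_{i-1}(\bar U_i^{\rm new}-\bar U_i)\bar U_{i+1}\|$. By Jensen's inequality, the expectation of this is at most
$$\mathbb E\|\bar U_{i-1}(U_i-\bar U_i)\bar U_{i+1}\|\le\mathbb E\big[\varrho_i+2\sigma_{s+1}(\bar U_{i-1})+2\sigma_{s+1}(\bar U_{i+1})\big]\le3\gamma.\tag{12}$$
Here we replaced each neighboring mean by its best rank-$s$ approximation and used $\|U_i-\bar U_i\|\le2$.

Number the half-rounds $h=1,\dots,2T$. Let $a_h$ be the expected norm of $\bar U_{-h}\cdots\bar U_h$ after half-round $h$. Initially all means vanish, so $a_0=0$. Just before half-round $h$, the expected norm of this product is at most $a_{h-1}$, because its two outer factors are contractions. During the half-round, players $\pm h$ are silent and $h$ interior players speak. By (12), $a_h\le a_{h-1}+3h\gamma$. Hence $a_{2T}\le9T^2\gamma$, which is at most $1/2$ when $c_1$ is small. This proves (10).

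**Step 3: all segments.** At any time, the *state* of a segment is the tuple of sets to which its inputs are restricted. Define its *value* as the supremum of the expected final norm of its product of means. The supremum is over all continuations from that state by its own players, in their remaining $M$-bit slots.

By (10), each value is initially at most $1/2$. Given the full transcript so far, the next message is an admissible first move for the speaker's segment. The expected value of that segment therefore does not increase, and the other values do not change. Thus the product of the values is a supermartingale. At the end, each value equals the norm of that segment's product of means. By submultiplicativity,
$$\mathbb E\big\|\mathbb E[U_1\cdots U_N\mid\text{transcript}]\big\|\le2^{-\Lambda}.\tag{13}$$

**Step 4: the contradiction.** Take the protocol in the statement. Given unit vectors $a,b\in\mathbb R^r$ and inputs $V_t$, publicly draw independent matrices $O_0,\dots,O_N\in O(r)$. They are uniform subject only to $O_0a=e$ and $O_Nb=e$. Run the protocol on $V_t'=O_{t-1}V_tO_t^\top$.

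The matrices $V_1',\dots,V_{N-1}'$ are independent and Haar, and they are independent of the full product $O_0V_1\cdots V_NO_N^\top$. That product is uniform on a double coset of the stabilizer of $e$. Such a double coset is determined by its top-left entry, which here is $a^\top V_1\cdots V_Nb$. The acceptance probability is therefore a function $\varphi$ of this number alone. By hypothesis, $\varphi\ge0.6$ on $[1-1/p,1]$ and $\varphi\le0.3$ on $[-1,0]$.

Let $\nu=1/(2p)$ and $\theta\in[-1+\nu,1-\nu]$. Choose $a',b'\in\mathbb R^2$ of squared norm $1-\nu$ with inner product $\theta$. Apply the randomized protocol with
$$V_t=U_t\oplus I_2,\qquad a=(\sqrt\nu\,e_1,a'),\qquad b=(\sqrt\nu\,e_1,b').$$
It accepts with probability $\varphi(\theta+\nu\xi)$, where $\xi=(U_1\cdots U_N)_{11}$. Applying (13) for each value of the coins gives
$$\mathbb E[\xi\,\varphi(\theta+\nu\xi)]\le2^{-\Lambda}.$$

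Now integrate over $\theta$. Since $\mathbb E\xi=0$, $\mathbb E\xi^2=1/d$ and $|\xi|\le1$, we obtain, with oriented integrals,
$$2^{1-\Lambda}\ge\mathbb E\Big[\xi\int_{1-\nu}^{1-\nu+\nu\xi}\varphi\Big]-\mathbb E\Big[\xi\int_{-1+\nu}^{-1+\nu+\nu\xi}\varphi\Big]\ge\frac{0.3\,\nu}{d}\ge\frac{0.15}{p^2}.$$
But $2^{1-\Lambda}\le1/(8p^2)$, a contradiction. ∎

#### The hard data set

Fix a small absolute constant $\alpha>0$, and set
$$\omega=\alpha/\sqrt N,\qquad\lambda=\alpha^2/N,\qquad o=r^{-1/2}(1,\dots,1)\in\mathbb R^r.$$
Choose a constant $L$ with the following property. For every $v\in[1/2,1]$, the closest to 1 among $L$ independent $\mathcal N(0,v)$ variables has mean squared distance at most $\alpha^2$ from 1.

Given $V_1,\dots,V_N$, draw independent vectors $q_*,q_0,\dots,q_N\sim\mathcal N(0,I_r)$. Define $h=(h_0,\dots,h_N)$ by
$$h_0=(I-oo^\top)q_*+\lambda\langle e,q_0-q_N\rangle o,\qquad h_t=q_{t-1}-V_tq_t\quad(1\le t\le N).$$
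Let $\Sigma$ be the covariance of $h$.

Take $p$ independent copies of $h$, and replace the copy at a uniform index $J$ by a patchwork of $L$ fresh copies. In each of its first $r$ coordinates, the patchwork takes whichever of the $L$ values is closest to 1. In all remaining coordinates it agrees with the first fresh copy.

Rescale each of the resulting $p$ vectors to $r^{-1/2}(h_0,\omega h_1,\dots,\omega h_N)$. These are the columns $w_1,\dots,w_p$ of a matrix $W$. With $y^\circ=(o,0,\dots,0)$ and $n=(N+1)r+p$, the data and the squared loss are
$$X=\frac{\sqrt n}2\begin{pmatrix}W\\I_p\end{pmatrix},\qquad y=\frac{\sqrt n}2\begin{pmatrix}y^\circ\\0\end{pmatrix},\qquad8f(\beta)=\|W\beta-y^\circ\|_2^2+\|\beta\|_2^2.$$
The stream presents the first $r$ rows, then the blocks $t=1,\dots,N$ in the speaking order of Lemma 7, and then the identity rows.

**Lemma 8.** *Let $r\ge C_2\log p$ for a sufficiently large constant $C_2$.*

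*(a) If $\chi\ge1-1/p$, then with probability at least $0.95$ the instance has dominant feature $J$.*

*(b) If $\chi\le0$, then $\Sigma$ is positive definite with condition number $O(N^3)$.*

*Proof.* Let $V=V_1\cdots V_N$, and define the unit vectors $b_t=(V_1\cdots V_{t-1})^\top e$. The sum $\sum_t\langle b_t,h_t\rangle$ telescopes to $\langle e,q_0\rangle-\langle e,Vq_N\rangle$. Hence
$$\lambda^{-1}\langle o,h_0\rangle-\sum_{t=1}^N\langle b_t,h_t\rangle=\langle V^\top e-e,\,q_N\rangle,\qquad\|V^\top e-e\|_2^2=2-2\chi.\tag{14}$$
The linear map $A:q\mapsto h$ satisfies $\|A\|^2\le6$, and $\Sigma=AA^\top$.

(a) Put $u=(o,-\frac\lambda\omega b_1,\dots,-\frac\lambda\omega b_N)$. Then $\langle u,y^\circ\rangle=1$ and $\|u\|_2^2=1+\alpha^2$. By (14),
$$\mathbb E\sum_{j\ne J}\langle u,w_j\rangle^2\le p\lambda^2(2-2\chi)/r\le2\alpha^4.$$
Each coordinate of $h_0$ has variance in $[1/2,1]$, so the choice of $L$ gives
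$$\mathbb E\|w_J-y^\circ\|_2^2\le\alpha^2+2N\omega^2=3\alpha^2.$$
By Markov's inequality, both random quantities are at most $400\alpha^2$ with probability at least $0.98$.

For $j\ne J$, the norm $\|w_j\|_2$ is a $\sqrt{6/r}$-Lipschitz function of a standard Gaussian vector, with mean square at most $1+2\alpha^2$. By Gaussian concentration and a union bound, all these norms are at most $\sqrt3$ with probability at least $0.99$.

On these events every column of $W$ has squared norm at most 3, so Assumption 1 holds. Also $f(0)=1/8$ and $H\succeq I/4$. The minimizer $\beta$ has $\|\beta\|_2^2\le8f(0)=1$, so
$$\langle u,W\beta-y^\circ\rangle=\beta_J-1+O(\alpha).$$
It follows that
$$8\min f\ge(\beta_J-1)^2+\beta_J^2-O(\alpha)\ge\tfrac12-O(\alpha).$$
On the other hand, $8f(e_J/2)\le\frac12+O(\alpha)$. This gives (2) when $\alpha$ is small enough.

(b) Given any unit vector $h$, we construct a short preimage under $A$. Choose $q_N$ parallel to $V^\top e-e$ so that the first equation of (14) holds. Since $2-2\chi\ge2$, we have $\|q_N\|_2\le\lambda^{-1}+\sqrt N=O(N)$. Set $q_{t-1}=h_t+V_tq_t$ for $t=N,\dots,1$, and set $q_*=h_0$.

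Then $Aq=h$. The component of $h_0$ along $o$ is correct by (14), and all other components are correct by construction. Each $q_t$ has norm at most $\|q_N\|_2+\sqrt N$, so $\|q\|_2^2=O(N^3)$. Thus $\lambda_{\min}(\Sigma)=\Omega(N^{-3})$. ∎

*Proof of Theorem 3.* Any correct algorithm has $M\ge1$, so we may assume $T\le p^{1/9}$. Suppose
$$M\le M_0:=\frac{c\,p^{2/3}}{T^6\log^2p}$$
with $c$ small. Put
$$r=\big\lceil2T^5\sqrt{M_0/c_1}\big\rceil=\Theta\big(\sqrt c\,p^{1/3}T^2/\log p\big).$$
For large $p$ we have $C_2\log p\le r\le p$, and $M<c_1r^2/T^{10}$.

The players of Lemma 7 run the algorithm on the hard data set. The index $J$, all the Gaussian vectors $q$, and the algorithm's random string are public coins. The first $r$ rows, the identity rows and the labels are then public, and player $t$ can compute block $t$ from $V_t$. Each pass is simulated in one round by posting the memory state after each block, with the first and last speakers also processing the public rows. The protocol accepts if the algorithm outputs $J$.

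If $\chi\ge1-1/p$, Lemma 8(a) shows that it accepts with probability at least $0.95\cdot\frac23>0.6$.

Now fix inputs with $\chi\le0$, and view the same execution as a different protocol. Give each of the first $r$ rows to its own player, and all remaining rows to one more player. These players do not see $J$ or the vectors $q$. By posting memory states, they simulate the algorithm with $(r+1)TM$ bits. Column $J$ is a patchwork for this division. By Lemmas 6 and 8(b), and since $N=O(T\log p)$, the algorithm outputs $J$ with probability at most
$$\frac1p+O\Big(\sqrt{N^3rTM/p}\Big)=\frac1p+O(c^{3/4})<0.3.$$

The first protocol therefore contradicts Lemma 7. ∎

*Proof of Theorem 4.* Suppose $1\le m\le cp/(T^{14}\log^5p)$ with $c$ small, so that $T\le p^{1/14}$. Use the hard data set with $r=\lceil C_3T^{10}\log p\rceil\le p$, where $C_3$ is a large constant. Run the method with an independent uniform error in $[-p^{-c_0},p^{-c_0}]$ added to each number it receives.

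Suppose a simulation computes each exact answer to within $p^{-c_0-3}$ and then adds this noise. It reproduces the execution up to total variation distance $mT/p^3=o(1)$. With probability $1-o(1)$, all the underlying Gaussian entries are at most $p$ in magnitude. On that event, $O(\log p)$ bits per number give this accuracy in both simulations below.

The first simulation is by the players of Lemma 7. Block $t$ of $W$ is a known multiple of $Q_{t-1}-V_tQ_t$, where the matrices $Q_t\in\mathbb R^{r\times p}$ are public. Its contribution to $\nabla f(\beta)$ can be computed from the two vectors $V_tQ_t\beta$ and $V_t^\top Q_{t-1}\beta$. So each query takes one round with messages of $O(r\log p)$ bits. This is less than $c_1r^2/T^{10}$ when $C_3$ is large. The protocol accepts if the method outputs $J$. By Lemma 8(a), it accepts with probability at least $0.6$ when $\chi\ge1-1/p$.

The second simulation is by the $r+1$ row owners in the previous proof. For each query, each owner posts the $m$ numbers that its rows contribute to $S\nabla f(\beta)$. The total is $O(rTm\log p)$ bits. When $\chi\le0$, Lemmas 6 and 8(b) bound the probability of output $J$ by
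$$o(1)+O\Big(\sqrt{N^3rTm\log p/p}\Big)=o(1)+O(\sqrt{C_3c}).$$
For small $c$, the first protocol thus accepts with probability less than $0.3$ when $\chi\le0$. This contradicts Lemma 7. ∎
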